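# A Short Proof of the Reliable-Lower-Bound Theorem for Conic Relaxations of Unit Commitment

Claude

*Autonomous unpublished manuscript*

***Abstract*—The unit commitment (UC) problem selects which generators to run, and at what output, to meet demand at least cost. Fattahi, Ashraphijuo, Lavaei and Atamtürk proved a theorem that separates its convex relaxations in the single-slot DC model without ramping constraints. If capacity, balance and line constraints force a generator to produce a positive amount, then every feasible point of the reformulation-linearization and strengthened semidefinite relaxations turns it on. If its output is also forced below capacity and its commitment cost is positive, then no optimal solution of the basic semidefinite relaxation turns it fully on. This paper gives a self-contained proof with one short paragraph for each statement. The first applies a column inequality known from lift-and-project methods to an extremal point. The second changes two numbers in a feasible solution. Neither uses duality, a convex-hull description or an auxiliary lemma. The exactness conditions of the same authors follow as consequences.**

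## Nomenclature

| Symbol | Meaning |
|---|---|
| RLT, SDP | Reformulation-linearization technique, semidefinite programming |
| $\mathcal G=\{1,\dots,n\}$ | Set of generators |
| $\mathcal G_k,\ \mathcal L_k$ | Generators and lines at bus $k$ |
| $\mathbf d,\ \mathbf f_{\max}$ | Bus demands and line limits |
| $\mathbf H,\ \mathbf C_g$ | Shift factor matrix and bus-to-generator incidence matrix |
| $p_{j;\min},\ p_{j;\max}$ | Output limits of generator $j$ |
| $x_j,\ p_j$ | Status and output of generator $j$ |

## I. Introduction

In the unit commitment (UC) problem, an operator decides which generators to switch on and how much each should produce. The on/off decisions make the problem nonconvex. A convex relaxation lets them take fractional values, and it is useful to know when a relaxation nevertheless returns the correct decision.

### A. Related Works

Fattahi *et al.* [1] compare a basic SDP relaxation of UC with two relaxations that contain the RLT inequalities of Sherali and Adams [2]. Their main structural result, [1, Theorem 3], concerns generators with a positive *reliable lower bound* on their output. Its proof has two parts.

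- For the RLT-based relaxations, they first derive an identity for a lifted variable from two families of products. They then multiply implied output bounds by a status constraint, and cite [2] for the fact that these new products are already implied.
- For the basic SDP relaxation, they use a separate theorem that equates its optimal value with that of a quadratic program.

Madani *et al.* [3] and Guo *et al.* [4] develop related relaxations for large-scale scheduling and for pricing, respectively. We know of no second proof of the theorem in the UC literature.

The closest earlier argument comes from integer programming. Lovász and Schrijver [5, Lemma 1.3] and Balas *et al.* [6] multiply a linear system by $x_i$ and by $1-x_i$, and then linearize. They show that every resulting point lies in the convex hull of the faces $x_i=0$ and $x_i=1$. If the first face is empty, then $x_i=1$. This implies the first part of the theorem, and inequality (7) below is their device. For the second part, adding a nonnegative diagonal term to lift a fractional point is standard. It appears in [1, Theorem 1], and Hu [7] gives a recent account of why the basic SDP relaxation is no stronger than the linear one for linear objectives.

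### B. Contributions

We prove [1, Theorem 3] in full and from the definitions. The model is the one for which it is proved in [1], with one time slot and no ramping constraints.

For the first part, we add a multiple of an extremal point to one column of the RLT inequalities and read off one coordinate. This removes the lifted identity and the implied-product result used in [1]. Compared with [5] and [6], it uses one of the two products and needs no homogenized cone, normalization or case distinction. That further saving is modest, and the underlying idea belongs to those papers.

For the second part, we lower one status and raise one diagonal entry. This removes the comparison with a quadratic program. It also requires no convexity of the cost.

*Notations:* Vector and matrix inequalities are entrywise, $\succeq$ is the positive-semidefinite order, and $\mathbf e_i$ is the $i^{\text{th}}$ unit vector.

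## II. Problem Formulation

Consider one time slot, with all generators off before and after it. Write $\mathbf w=(\mathbf x,\mathbf p)\in\mathbb R^{2n}$, so that $w_j=x_j$ and $w_{n+j}=p_j$. Let $\mathcal Q$ be the polytope defined by

$$0\le x_j\le 1,\qquad j\in\mathcal G, \tag{1a}$$

$$p_{j;\min}\,x_j\le p_j\le p_{j;\max}\,x_j,\qquad j\in\mathcal G, \tag{1b}$$

$$\textstyle\sum_j p_j=\sum_k d_k, \tag{1c}$$

$$|\mathbf H(\mathbf d-\mathbf C_g\mathbf p)|\le \mathbf f_{\max}. \tag{1d}$$

We abbreviate (1) as $\mathbf M\mathbf w\ge\mathbf m$. This is the system in [1, Eq. (8)]. The UC problem is to minimize

$$c(\mathbf w)=\sum_{j\in\mathcal G}\left(a_jp_j^2+b_jp_j+c_{j;\text{fixed}}\,x_j+2c_{j;\text{start}}\,x_j^2\right) \tag{2}$$

over the points of $\mathcal Q$ with binary $\mathbf x$. The last term pays for one start-up and one shut-down.

Throughout, we assume that the UC problem is feasible and that, for every $j\in\mathcal G$,

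$$0\le p_{j;\min}<p_{j;\max},\qquad \kappa_j\triangleq c_{j;\text{fixed}}+2c_{j;\text{start}}>0. \tag{3}$$

The second condition holds whenever the fixed and start-up costs are positive, as assumed in [1].

## III. Convex Relaxations and Reliable Bounds

This section defines the relaxations and states the theorem. The proof and its consequences are in the Appendix.

### A. SDP, RLT and Strengthened SDP Relaxations

Introduce a symmetric matrix $\mathbf W$ in place of $\mathbf w\mathbf w^\top$, and consider the constraints

$$\mathbf M\mathbf w\ge\mathbf m, \tag{4a}$$

$$W_{jj}=x_j,\qquad j\in\mathcal G, \tag{4b}$$

$$\mathbf W\succeq\mathbf w\mathbf w^\top, \tag{4c}$$

$$\mathbf M\mathbf W\mathbf M^\top-\mathbf m\mathbf w^\top\mathbf M^\top-\mathbf M\mathbf w\mathbf m^\top+\mathbf m\mathbf m^\top\ge 0. \tag{4d}$$

Constraint (4d) linearizes all pairwise products of the inequalities in (4a). Linearizing (2) and using (4b) gives the cost

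$$c_r(\mathbf w,\mathbf W)=\sum_{j\in\mathcal G}\left(a_jW_{n+j,n+j}+b_jp_j+\kappa_jx_j\right). \tag{5}$$

The three relaxations are as follows.

- The **SDP relaxation** minimizes $c_r$ subject to (4a), (4b) and (4c).
- The **RLT relaxation** minimizes $c$ subject to (4a), (4b) and (4d).
- The **strengthened SDP relaxation** minimizes $c_r$ subject to all of (4).

If $\mathbf w$ is feasible for UC, then $(\mathbf w,\mathbf w\mathbf w^\top)$ is feasible for each relaxation and has the same cost. A relaxation is called *exact* if its optimal value equals that of UC.

**Remark 1.** *The verbal definition of the RLT relaxation in [1] does not mention (4b), but the proof there uses it. It is needed, since otherwise $(\mathbf w,\mathbf w\mathbf w^\top)$ is feasible for every $\mathbf w\in\mathcal Q$.*

### B. Reliable Bounds

**Definition 1** ([1]). *Let $\mathcal P$ be the set of vectors $\mathbf p$ that satisfy $\mathbf 0\le\mathbf p\le\mathbf p_{\max}$, (1c) and (1d). The* reliable lower bound *$l_i$ and the* reliable upper bound *$u_i$ are the minimum and the maximum of $p_i$ over $\mathcal P$.*

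Every $(\mathbf x,\mathbf p)\in\mathcal Q$ has $\mathbf p\in\mathcal P$. Hence, on $\mathcal Q$,

$$l_i\le p_i\le u_i\qquad\text{and}\qquad x_i\ge l_i/p_{i;\max}. \tag{6}$$

**Theorem 1** ([1, Theorem 3]). *In the setting of Section II, let $\mathbf x^{\rm opt}$ be any optimal commitment of the UC problem, and let $i$ be a generator with $l_i>0$.*

*(i) Every feasible point of the RLT or strengthened SDP relaxation satisfies $x_i=x_i^{\rm opt}=1$.*

*(ii) If $u_i<p_{i;\max}$, then every optimal solution of the SDP relaxation satisfies $x_i\ne x_i^{\rm opt}$.*

## IV. Case Studies

Consider a single bus with demand $1$ and one generator with $p_{\min}=0$, $p_{\max}=2$, $a=b=0$ and $c_{\text{fixed}}=c_{\text{start}}=1$. Here $l=u=1$, and $\mathcal Q$ is the segment $\tfrac12\le x\le1$, $p=1$. The RLT and strengthened SDP relaxations force $x=1$ and attain the UC value $3$. The SDP relaxation chooses $x=\tfrac12$ and has value $\tfrac32$.

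The minimum of (2) over $\mathcal Q$ is $1$ in this example. Thus the equality of values in [1, Theorem 1], on which the original proof of Part (ii) relies, fails if the start-up cost is kept in quadratic form. It can be restored by writing that cost linearly. The proof below does not depend on this choice.

Two variants show why Part (ii) is stated for the model of Section II.

- *Ramping.* Add the ramping constraint [1, Eq. (3f)] with start-up limit $s=1$ and ramp limit $r=2$. It reads $p\le x$, so even the SDP relaxation has $x=1$.
- *Several slots.* Take three slots with demands $2,1,2$, limits $r=s=2$, and unit minimum up- and down-times. The statuses in the outer slots must equal $1$. The down-time constraint [1, Eq. (3h)] then forces the middle status to equal $1$ in the SDP relaxation, although $l=u=1<2$ in that slot.

Part (i) does extend to the full multi-slot model of [1]. The entries of $(\mathbf w,\mathbf W)$ that belong to one slot satisfy (4a), (4b) and (4d) for that slot, and the proof uses no other constraint.

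## V. Conclusion

In the single-slot DC model without ramping constraints, both parts of the theorem follow from lowering one status variable. Under the RLT inequalities, a status below $1$ would allow that coordinate to be pushed below its positive minimum over $\mathcal Q$. Under the semidefinite constraint alone, a status of $1$ can be lowered at a profit whenever the generator has spare capacity.

## Appendix

*Proof of Theorem 1.* By (6), $x_i>0$ on $\mathcal Q$. In particular, $x_i^{\rm opt}=1$.

**Part (i).** Choose $\mathbf v\in\mathcal Q$ whose entry $v_i>0$ is as small as possible. The column of (4d) that belongs to the inequality $1-x_i\ge0$ reads

$$\mathbf M(\mathbf w-\mathbf W\mathbf e_i)\ge(1-x_i)\,\mathbf m. \tag{7}$$

Adding $x_i$ times $\mathbf M\mathbf v\ge\mathbf m$ shows that

$$\mathbf w-\mathbf W\mathbf e_i+x_i\mathbf v\in\mathcal Q. \tag{8}$$

Since $W_{ii}=x_i$, the $i^{\text{th}}$ entry of this point is $x_iv_i$. Minimality gives $x_iv_i\ge v_i$, so $x_i=1$.

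**Part (ii).** In terms of $\mathbf S=\mathbf W-\mathbf w\mathbf w^\top$, the constraints of the SDP relaxation are

$$\mathbf w\in\mathcal Q,\qquad \mathbf S\succeq0,\qquad S_{jj}=x_j(1-x_j)\quad(j\in\mathcal G).$$

Take a feasible point with $x_i=1$, and put $\theta=p_i/p_{i;\max}$. Then $0\le\theta<1$ by (6). Lower $x_i$ from $1$ to $\theta$, raise $S_{ii}$ from $0$ to $\theta(1-\theta)$, and keep the other entries of $\mathbf w$ and $\mathbf S$. The new point is feasible, because raising a diagonal entry preserves $\mathbf S\succeq0$ and

$$p_{i;\min}\,\theta\le p_{i;\max}\,\theta=p_i.$$

The entries $p_j$ and $W_{n+j,n+j}=p_j^2+S_{n+j,n+j}$ are unchanged, so (5) falls by $\kappa_i(1-\theta)>0$. Hence no point with $x_i=1$ is optimal. □

**Remark 2.** *If (4b) is dropped, (8) still gives $v_i(1-x_i)\le x_i-W_{ii}$. By (6), a violation $\varepsilon=|x_i-W_{ii}|$ therefore leaves $x_i\ge1-\varepsilon\,p_{i;\max}/l_i$, provided that (4a) and (4d) hold.*

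The remaining exactness results of [1] follow directly.

**Corollary 1** (cf. [1, Corollary 1]). *In the setting of Section II, if the SDP relaxation is exact, then every optimal UC solution has $p_j\in\{0,p_{j;\max}\}$ for all $j\in\mathcal G$.*

*Proof.* Let $\mathbf w$ be optimal for UC. By exactness, $(\mathbf w,\mathbf w\mathbf w^\top)$ is optimal for the SDP relaxation. If $0<p_j<p_{j;\max}$, then $x_j=1$, and the modification in Part (ii), applied to generator $j$, lowers the cost. This is a contradiction. □

**Theorem 2** (cf. [1, Theorem 4]). *In the setting of Section II, suppose that $a_j\ge0$ for all $j$ and that one of the following conditions holds.*

*Condition 1: For every bus $k$ and every $i\in\mathcal G_k$,*

$$d_k>\sum_{j\in\mathcal G_k\setminus\{i\}}p_{j;\max}+\sum_{q\in\mathcal L_k}f_{q;\max}.$$

*Condition 2: For every $i\in\mathcal G$,*

$$\sum_kd_k>\sum_{j\in\mathcal G\setminus\{i\}}p_{j;\max}.$$

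*Then the RLT and strengthened SDP relaxations are exact. The SDP relaxation can be exact only if $\sum_kd_k=\sum_jp_{j;\max}$.*

*Proof.* Let $\mathbf p\in\mathcal P$. Under Condition 1, flow conservation at bus $k$ and the line limits give

$$\sum_{j\in\mathcal G_k}p_j\ge d_k-\sum_{q\in\mathcal L_k}f_{q;\max},$$

so $p_i>0$ for each $i\in\mathcal G_k$. Under Condition 2, (1c) gives $p_i>0$ for each $i$. Since $\mathcal P$ is compact, all $l_i$ are positive in either case.

By Theorem 1(i), every feasible point of the RLT or strengthened SDP relaxation has $\mathbf x=\mathbf 1$, so its vector $\mathbf w$ is feasible for UC. Its cost is $c(\mathbf w)$ in the RLT relaxation. In the strengthened SDP relaxation its cost is at least $c(\mathbf w)$, by (4c) and $a_j\ge0$. Both relaxations are therefore exact.

If the SDP relaxation is exact, Corollary 1 and $l_j>0$ give $\mathbf p=\mathbf p_{\max}$ at a UC optimum. The last claim then follows from (1c). □
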